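# Switching cost aware rounding on equidistant grids: a short proof of the runtime bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Bestehorn, Hansknecht, Kirches and Manns round relaxed controls at minimal switching cost by computing a shortest path. For equidistant grids and costs that couple only consecutive intervals, they prove a runtime bound that is linear in the number $N$ of intervals and, for a fixed number $M$ of modes, polynomial in the slack parameter $\theta$. We derive their bound from two observations: within a layer of the graph, a vertex is determined by $M-1$ integers with at most $\lfloor 2\theta\rfloor+1$ possible values each, and a vertex has at most $M$ successors. Thus the graph has at most $N(M+1)(\lfloor 2\theta\rfloor+1)^{M-1}$ vertices and arcs. The proof needs no worst-case instance, generating function or limit theorem. Two separate elementary arguments save a factor of order $\sqrt M$ for $\theta\ge 1/2$ and reprove the theorem on worst-case instances.

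**Keywords** Optimal control · Discrete approximations · Switching costs · Shortest paths · Combinatorics

**Mathematics Subject Classification** 49M25 · 90C11 · 90C35 · 90C39

## 1 Introduction

The subject of this article is the rounding step for the mixed-integer optimal control problem

$$
\inf_{y,v}\ J(y)+C(v)\quad\text{s.t.}\quad \dot y=f(y,v),\quad y(0)=y_0,\quad v(\tau)\in\{v_1,\dots,v_M\}\ \text{ for }\tau\in[0,T], \tag{MSCP}
$$

where $C$ charges for switches between the $M$ modes. A common approach is to solve a convexified problem and to round its solution on a grid with $N$ intervals [7,12]. In *switching cost aware rounding*, one seeks a cheapest rounding whose accumulated deviation from the relaxed control is at most $\theta$ times the mesh size.

For equidistant grids, Bestehorn, Hansknecht, Kirches and Manns [2] represent the feasible roundings as paths in a directed acyclic graph (DAG) $(V_\sim,\widetilde A)$. Their main theorem [2, Theorem 33] states that, for $\theta\ge1$, the search for an optimal rounding has the worst-case runtime

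$$
|V_\sim|+|\widetilde A|\in O(R),\qquad R:=\frac{N(\lfloor2\theta\rfloor+3)^{2M}}{M\big((\lfloor2\theta\rfloor+3)^2-1\big)}. \tag{1.1}
$$

Their proof first identifies a worst case [2, Theorem 18], using next-forced rounding [7] and an induction on the distance to a class of balanced controls. It then shows that the layer sizes stabilize in this case and computes them with a generating function. The result is estimated by an asymptotic formula of Eger [4], which rests on the local limit theorem, and is squared to bound the number of arcs.

A later paper by the same authors [3, Sect. 1] quotes the best known estimate as linear in $N$ and of order $\sqrt M(2\lceil\theta\rceil+1)^M$ in $M$. It refers to a Theorem 6.15, which we understand to be in Bestehorn's dissertation [1]. We know this result only from the quotation and cannot compare our proof with its proof. Its form suggests that the bound $M$ on the out-degree and the use of $\lceil\theta\rceil$ in place of $\theta+1$ already occur there, and we claim priority for neither.

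The tools we use are classical. Dynamic programming over count vectors appears in the sequencing algorithms of Psaraftis [10], who also records the type of the last job, and of Miltenburg, Steiner and Yeomans [9]. Severitt and Manns [13] bound the size of a related layered graph by multiplying the ranges of its state variables. Eisenbrand and Weismantel [5] bound the states of an integer program by counting lattice points near a segment.

### 1.1 Contribution

We show that a direct count replaces the whole runtime analysis of [2]. With $q:=\lfloor2\theta\rfloor+1$, the DAG for an equidistant grid has size at most $N(M+1)q^{M-1}$. For the costs considered in [2], an optimal rounding is found, or infeasibility is detected, in $O(NM^2q^{M-1})$ operations. Both bounds hold for all $\theta>0$, and both are $O(R)$ with absolute constants. The complete proof consists of Proposition 4, Lemma 6 and Theorem 7 and uses no external result.

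We add two supplements, neither of which is needed for (1.1). Corollary 9 lowers the size bound to $6N\sqrt M\,q^{M-1}$ for $\theta\ge1/2$. If runtime is measured by graph size, as in (1.1), this implies the estimate quoted in [3]. Theorem 10 gives a short proof of [2, Theorem 18].

### 1.2 Structure of the remainder

Section 2 states the rounding problem, its DAG and the shortest path recursion. Section 3.1 proves the main theorem, and Sects. 3.2 and 3.3 contain the supplements. Section 4 concludes.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,2,\dots\}$. The unit vectors of $\mathbb R^M$ are $e_1,\dots,e_M$, and $\beta_k$ is the $k$-th row of a matrix $\beta$. Throughout, $M,N\ge1$, $\theta>0$ and $q=\lfloor2\theta\rfloor+1$. An *operation* is an arithmetic operation, a comparison, a rounding to an integer, an array access or the evaluation of one cost coefficient. All constants in our $O$-estimates are absolute.

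## 2 Switching cost aware rounding

The problem and the graph below are those of [2, Sect. 3]. We identify each vertex, which is an equivalence class in [2], with its label.

### 2.1 The integer program

**Definition 1** (Controls and labels) The set $S(M,t)$ of *relaxed controls* consists of the matrices in $[0,1]^{t\times M}$ whose rows sum to one. The set $I(M,t)$ of *binary controls* consists of those whose rows are among $e_1,\dots,e_M$. For $\beta\in S(M,t)$ and $k\in[t]$, let

$$L_k(\beta):=\beta_1+\dots+\beta_k .$$

The entries of $L_k(\beta)$ sum to $k$. We call $L_t(\beta)$ the *label* of $\beta$.

The following assumption of [2] is in force from now on.

**Assumption 2** The rounding grid is equidistant, and the cost of $\omega\in I(M,N)$ is

$$
C(\omega)=c^{\mathrm s}(\omega_1)+\sum_{k=2}^{N}c_k(\omega_{k-1},\omega_k)+c^{\mathrm f}(\omega_N)
$$

with arbitrary real start, transition and final costs.

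The sum in [2, Eq. (3.1)] ends at $N-1$, which is the case $c_N=0$. Given $\alpha\in S(M,N)$, and after division by the mesh size, the rounding problem is

$$
\min_{\omega\in I(M,N)}C(\omega)\quad\text{s.t.}\quad\|L_k(\omega)-L_k(\alpha)\|_\infty\le\theta\ \text{ for all }k\in[N]. \tag{SCARP-IP}
$$

It is known to be feasible for $\theta\ge1$ [7], but we do not use this fact.

### 2.2 The shortest path formulation

**Definition 3** (The DAG) For $t\in[N]$, let

$$
\begin{aligned}
V_t(\alpha,\theta)&:=\{\omega\in I(M,t):\ \|L_k(\omega)-L_k(\alpha)\|_\infty\le\theta\text{ for all }k\in[t]\},\\
V_{t,\sim}(\alpha,\theta)&:=\{L_t(\omega):\ \omega\in V_t(\alpha,\theta)\}.
\end{aligned}
$$

The vertex set $V_\sim$ is the union of the *layers* $V_{t,\sim}(\alpha,\theta)$. The arc set $\widetilde A$ consists of the pairs $(L_{t-1}(\omega),L_t(\omega))$ with $2\le t\le N$ and $\omega\in V_t(\alpha,\theta)$.

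We avoid determining the layers by keeping only the last constraint, $k=t$. For $a\in\mathbb R^M$, let

$$
B(a,\theta):=\Big\{x\in\mathbb N_0^M:\ \sum_{i=1}^M x_i=\sum_{i=1}^M a_i,\quad \|x-a\|_\infty\le\theta\Big\}.
$$

Then

$$
V_{t,\sim}(\alpha,\theta)\subseteq B_t:=B(L_t(\alpha),\theta). \tag{2.1}
$$

For $x\in\mathbb Z^M$ and $i\in[M]$, let $D_t(x,i)$ be the minimum of $c^{\mathrm s}(\omega_1)+\sum_{k=2}^tc_k(\omega_{k-1},\omega_k)$ over all $\omega\in V_t(\alpha,\theta)$ with label $x$ and last row $e_i$. As usual, $\min\emptyset=\infty$. These values obey the standard shortest path recursion.

**Proposition 4** *If $x\notin B_t$, then $D_t(x,i)=\infty$. If $x\in B_1$, then $D_1(x,i)$ equals $c^{\mathrm s}(e_i)$ for $x=e_i$ and $\infty$ otherwise. If $t\ge2$ and $x\in B_t$, then*

$$
D_t(x,i)=\min_{j\in[M]}\big\{D_{t-1}(x-e_i,j)+c_t(e_j,e_i)\big\}. \tag{2.2}
$$

*The optimal value of* (SCARP-IP) *is the minimum of $D_N(x,i)+c^{\mathrm f}(e_i)$ over $x\in B_N$ and $i\in[M]$. It is $\infty$ exactly if the problem is infeasible.*

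*Proof* Let $t\ge2$ and $x\in B_t$. Every control with label $x$ satisfies the constraint for $k=t$. Hence appending the row $e_i$ is a bijection from the elements of $V_{t-1}(\alpha,\theta)$ with label $x-e_i$ to the elements of $V_t(\alpha,\theta)$ with label $x$ and last row $e_i$. If the preceding row is $e_j$, the cost changes by $c_t(e_j,e_i)$. This gives (2.2). The other claims follow from (2.1) and the definitions. ∎

**Remark 5** Algorithm 3.1 of [2], as printed, stores one distance per label. We also record the last mode, because a cheapest control with a given label need not extend to an optimal one.

For example, let $M=2$, $N=3$, $\theta=1$ and $\alpha_k=(2/5,3/5)$ for all $k$. Charge $3$ per switch, $1$ for starting in mode 1 and $2$ for ending in mode 1. The feasible mode sequences are $122$, $211$, $221$, $212$ and $121$, with costs $4,5,5,6$ and $9$. The unique optimum begins with $12$, at cost $4$, although $21$ has the same label and costs $3$.

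For this reason we bound both the size of the DAG and the work for (2.2).

## 3 Runtime complexity estimates

### 3.1 Runtime of the shortest path approach

**Lemma 6** *For all $a\in\mathbb R^M$, we have $|B(a,\theta)|\le q^{M-1}$.*

*Proof* For $x\in B(a,\theta)$, each *offset* $u_i:=x_i-\lceil a_i-\theta\rceil$ is an integer in $[0,2\theta]$, so it lies in $\{0,\dots,q-1\}$. The sum of the entries of $x$ is prescribed, so $u_1,\dots,u_{M-1}$ determine $x$. ∎

**Theorem 7** (Runtime for (SCARP-IP)) *Let Assumption 2 hold, let $\theta>0$, and let $\alpha\in S(M,N)$. Then the following holds.*

1. *$|V_\sim|+|\widetilde A|\le N(M+1)q^{M-1}$.*
2. *In $O(NM^2q^{M-1})$ operations, one can compute an optimal solution of* (SCARP-IP) *or establish that it is infeasible.*
3. *$NM^2q^{M-1}\le R$. In particular, $|V_\sim|+|\widetilde A|\le2R$, and the number of operations is $O(R)$.*

*Proof* By (2.1) and Lemma 6, each of the $N$ layers has at most $q^{M-1}$ vertices. Every arc has the form $(x,x+e_i)$, so $|\widetilde A|\le M|V_\sim|$. This proves the first claim.

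For the second claim, compute the vectors $L_t(\alpha)$ in $O(NM)$ operations and apply Proposition 4 for $t=1,\dots,N$. For each $t$, use an array of $q^{M-1}$ slots indexed by the offsets $u_1,\dots,u_{M-1}$. The slot of $x\in B_t$ holds the $M$ values $D_t(x,i)$. Converting between a slot and its vector, testing membership in $B_t$ or $B_{t-1}$, and evaluating one minimum (2.2) each take $O(M)$ operations. Step $t$ therefore takes

$$
O\big(Mq^{M-1}+M^2|B_t|\big) \tag{3.1}
$$

operations, which is $O(M^2q^{M-1})$ by Lemma 6. The final minimization is within the bound (3.1) for $t=N$. If its value is finite, tracing the minimizing indices backwards yields an optimal control in $O(NM)$ operations.

For the third claim, $M\le2^{M-1}$ gives $M^3\le8^{M-1}$, and $(q-2)^2\ge0$ gives $8q\le(q+2)^2$. Since $q+2=\lfloor2\theta\rfloor+3$,

$$
NM^2q^{M-1}\le\frac{N(8q)^{M-1}}{M}\le\frac{N(q+2)^{2M}}{M(q+2)^2}\le R .
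$$

The bound $2R$ follows from $M+1\le2M^2$. ∎

This completes the proof of [2, Theorem 33].

### 3.2 A sharper dependence on the number of modes

Lemma 6 does not use that the last offset must also lie in $\{0,\dots,q-1\}$. This condition yields the factor $1/\sqrt M$ that [2] obtains from the local limit theorem. We adapt a classical anticoncentration argument, which reduces to two-valued coordinates as in Rogozin [11] and bounds a family of sets as in Erdős [6]. For the latter we use Lubell's count of chains [8].

**Lemma 8** *Let $\theta\ge1/2$. For all $a\in\mathbb R^M$, we have $|B(a,\theta)|\le3q^{M-1}/\sqrt M$.*

*Proof* Put $n:=M-1$, $p:=\lfloor q/2\rfloor\ge1$ and $Q:=\{0,\dots,q-1\}^n$. The $M$ offsets of $x\in B(a,\theta)$ have a sum $s$ that does not depend on $x$. Hence $B(a,\theta)$ injects into the set $W$ of all $u\in Q$ whose coordinate sum lies in $[s-q+1,s]$. This interval has length $q-1\le2p$.

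For $E\subseteq[n]$, let $\pi_E$ be the permutation of $Q$ that adds $p$ modulo $q$ to the coordinates in $E$. Each such coordinate rises by $p$ or falls by $q-p\ge p$.

Fix $u\in Q$, and let $K$ be the set of coordinates of $u$ that would fall. With $\triangle$ denoting symmetric difference, the coordinate sum of $\pi_{F\triangle K}(u)$ grows by at least $p$ whenever an element is added to $F\subseteq[n]$. Thus each of the $n!$ maximal chains of subsets of $[n]$ contains at most three sets $F$ with $\pi_{F\triangle K}(u)\in W$. Each $F$ lies on $|F|!\,(n-|F|)!\ge n!/\binom{n}{\lfloor n/2\rfloor}$ of these chains. As $F\mapsto F\triangle K$ is a bijection, at most $3\binom{n}{\lfloor n/2\rfloor}$ sets $E$ satisfy $\pi_E(u)\in W$.

Counting the pairs $(u,E)$ with $\pi_E(u)\in W$ in two ways gives

$$2^n|W|\le3q^n\binom{n}{\lfloor n/2\rfloor}.$$

The claim follows because, with $m:=\lceil n/2\rceil$,

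$$
2^{-n}\binom{n}{\lfloor n/2\rfloor}=\prod_{k=1}^m\frac{2k-1}{2k}\le\prod_{k=1}^m\sqrt{\frac{2k-1}{2k+1}}=\frac1{\sqrt{2m+1}}\le\frac1{\sqrt M}.\qquad∎
$$

**Corollary 9** *In Theorem 7, let $\theta\ge1/2$. Then $|V_\sim|+|\widetilde A|\le6N\sqrt M\,q^{M-1}$, and $O(NM^{3/2}q^{M-1})$ operations suffice.*

*Proof* Insert Lemma 8 into $|V_\sim|+|\widetilde A|\le2M\sum_{t=1}^N|B_t|$ and into (3.1). ∎

Since $q\le2\lceil\theta\rceil+1$, the size bound is within the estimate quoted in [3]. The operation count carries one more factor $M$, which comes from recording the last mode.

### 3.3 Worst case for the layer sizes

Call an integer vector *balanced* if any two of its entries differ by at most one. As in [2], let $SI(M,t)$ be the set of $\alpha\in I(M,t)$ for which $L_1(\alpha),\dots,L_t(\alpha)$ are balanced. This set is nonempty, since it contains the control that cycles through the modes.

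The next theorem contains [2, Theorem 18]. The idea of moving one unit from a large entry to a small one is taken from [2, Lemmas 26 and 27]. We apply it to the sets $B(z,r)$, where it amounts to shifting an interval.

**Theorem 10** *Let $\theta>0$ and $t\in[N]$. For all $\widetilde\alpha\in S(M,t)$ and all $\alpha\in SI(M,t)$,*

$$
|V_{t,\sim}(\widetilde\alpha,\theta)|\le|V_{t,\sim}(\alpha,\lceil\theta\rceil)|\le|V_{t,\sim}(\alpha,\theta+1)| .
$$

*Proof* The second inequality follows from $\lceil\theta\rceil\le\theta+1$. For the first, put $r:=\lceil\theta\rceil$, $a:=L_t(\widetilde\alpha)$ and $b:=L_t(\alpha)$. By (2.1), it suffices to find $z$ with

$$
|B(a,\theta)|\le|B(z,r)|\le|B(b,r)|\le|V_{t,\sim}(\alpha,r)| .
$$

*First inequality.* The fractional parts of the entries of $a$ sum to an integer $m$, which is at most the number of nonintegral entries. Round $m$ of these entries up and the others down. The result $z\in\mathbb N_0^M$ has sum $t$ and satisfies $\|z-a\|_\infty<1$. For $x\in B(a,\theta)$, the integer $\|x-z\|_\infty$ is less than $r+1$. Hence $B(a,\theta)\subseteq B(z,r)$.

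*Second inequality.* Suppose that $z_j\ge z_i+2$, and let $z':=z+e_i-e_j$. The sets $B(z,r)$ and $B(z',r)$ impose the same bounds on the entries $x_k$ with $k\ne i,j$. Fix these entries within their bounds, which also fixes $s:=x_i+x_j$. The completions to a point of $B(z,r)$ correspond to the integers $x_i\in[0,s]\cap[\lambda,\mu]$, where

$$
\lambda:=\max\{z_i,s-z_j\}-r,\qquad\mu:=\min\{z_i,s-z_j\}+r .
$$

Those for $B(z',r)$ correspond to the integers in $[0,s]\cap[\lambda+1,\mu+1]$. The shift can lose only the integer $\lambda$, and only if $0\le\lambda\le\mu$. In that case it gains $\mu+1$, because

$$0\le\mu\le\lambda+\mu=s+z_i-z_j\le s-2 .$$

Summing over the fixed entries gives $|B(z,r)|\le|B(z',r)|$. Each such transfer decreases $\sum_kz_k^2$, so finitely many transfers lead to a balanced vector with sum $t$. This vector is a permutation of $b$, and therefore $|B(z,r)|\le|B(b,r)|$.

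*Third inequality.* Let $x\in B(b,r)$. For each $i$ with $x_i<b_i$, mark $b_i-x_i$ of the $b_i$ rows of $\alpha$ that equal $e_i$. Since $x$ and $b$ have the same sum, we can overwrite the marked rows using $e_j$ exactly $x_j-b_j$ times for each $j$ with $x_j>b_j$. The resulting binary control $\omega$ has label $x$. Column $i$ of $\omega-\alpha$ has exactly $|x_i-b_i|\le r$ nonzero entries, each equal to $\pm1$. All its partial sums thus lie in $[-r,r]$. Hence $\omega\in V_t(\alpha,r)$ and $x\in V_{t,\sim}(\alpha,r)$. ∎

**Remark 11** Let $M\ge2$, let $\theta$ be an integer, and let $t\ge M\theta$. For $\alpha\in SI(M,t)$, all entries of $b=L_t(\alpha)$ are at least $\theta$. Change each of the first $M-1$ entries by an integer of absolute value at most $\theta/(M-1)$, and restore the sum with the last entry. The result lies in $B(b,\theta)$, so it is a vertex by the last step of the proof. Hence

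$$|V_{t,\sim}(\alpha,\theta)|\ge\big(2\lfloor\theta/(M-1)\rfloor+1\big)^{M-1}.$$

For fixed $M$, the degree $M-1$ in $\theta$ of our bound on the layer size is therefore best possible.

## 4 Conclusion

On an equidistant grid, each layer of the rounding graph lies in a hyperplane section of a box with side length $2\theta$, and each vertex has at most $M$ successors. These two facts give the runtime theorem of [2] and lower its degree in $\theta$ from $2M-2$ to $M-1$. The factor $1/\sqrt M$ in the layer size and the description of the worst case are not needed for that theorem, and each has a short proof of its own.
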